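# Dimension-Free Training Copy Complexity for Families of Mixed Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum learner receives $N$ labelled examples with $S$ copies each, and must classify a new state from $V$ copies. We study when it can approach the optimal $V$-copy classifier with $S$ much smaller than $V$. Suppose that the states lie in a known family that can be covered by $K$ trace-norm balls of radius $(\epsilon/8)^2V^{-4}$. We prove that optimality gap $\epsilon$ is attainable whenever $C\sqrt{V\log(K/\epsilon)}\le S\le V$, using $N=(K/\epsilon)^{O(V/S)}$ examples. The states may be mixed and non-commuting, no separation between them is assumed, and the constants depend on neither the dimension nor the rank. For $K$ unknown states of rank at most $r$, the same number of copies suffices, and $N$ grows by a factor polynomial in $rS$. At constant gap, and in the worst case over families, these bounds are optimal up to a factor $\log V$ in $\log K$. The main tool is a dimension-free inequality that controls the high moments of a signed ensemble of mixed states by its low moments. We also show that $\log K$ cannot be replaced by the entropy or the Holevo information of the data: some commuting ensembles of entropy $O(\log V)$ require $\Omega(V^{2/3}/\log V)$ copies per example, for every $N$.

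## 1. Introduction and Summary

This section describes the problem, states the results, and compares them with earlier work.

### 1.1 Scope

Banchi, Pereira, Jose and Simeone [1] measure the cost of quantum learning by three numbers: the number $N$ of examples, the number $S$ of copies of each training state, and the number $V$ of copies of the test state. They leave open how a learner should best use these resources, and in particular when new examples can stand in for further copies.

For $S<V$ there is a basic obstruction. The optimal classifier depends on the $V$-th moment of the ensemble of states. The training set reveals only the $S$-th moment, however large $N$ is. We therefore need to know to what extent the low moments of an ensemble determine its high moments.

For many-body data, a useful answer cannot involve the Hilbert space dimension. For thermal states and the outputs of noisy circuits, it cannot involve the rank either. Mixed states are also poorly described by the kernel $\operatorname{Tr}[\rho\sigma]$, which can be exponentially small even when $\rho=\sigma$. We give an answer that depends only on a covering number of the family of states.

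### 1.2 Learning Setting and Optimality Gap

All Hilbert spaces are finite-dimensional and all logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Pairs $(\rho,y)$, with $y=\pm1$, are drawn independently from an unknown distribution $P$. The learner receives $(\rho_j^{\otimes S},y_j)$ for $j=1,\dots,N$, together with a test input $\rho^{\otimes V}$. No classical input accompanies the states. As in [1], an *inductive* learner first measures the training set and outputs a classical description of a classifier. A *transductive* learner may measure all systems jointly.

For a signed measure $\mu$ on states, define the moments
$$M_t(\mu)=\int\rho^{\otimes t}\,d\mu(\rho).$$
For a data distribution we write $M_t(P)=\mathbb E[y\rho^{\otimes t}]$. After averaging over the training set, any learner acts on the test input as an observable $O$ with $\|O\|_\infty\le1$. Its probability of error is $\frac12-\frac12\operatorname{Tr}[OM_V(P)]$. The optimum is the Helstrom measurement, so the *optimality gap* is
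$$\mathcal E=\tfrac12\big(\|M_V(P)\|_1-\operatorname{Tr}[OM_V(P)]\big).$$

We write $\mathcal N(\mathcal X,\delta)$ for the least number of trace-norm balls of radius $\delta$, centred at states, that cover a set of states $\mathcal X$.

### 1.3 Overview of Results

**1) Extrapolation of moments.** The central result is the following inequality.

**Theorem 1.1.** *Let $1\le S\le V$ and $0\le\delta\le V^{-4}$. Let $\mu$ be a signed measure of total variation at most $1$ on a set of states $\mathcal X$ with $\mathcal N(\mathcal X,\delta)\le K$. Then*
$$\|M_V(\mu)\|_1\le 2K\big(\|M_S(\mu)\|_1+e^{-S}\big)^{cS/V}+2\sqrt{V\delta}.$$

If $\mathcal X$ consists of $K$ states, one can take $\delta=0$.

**2) Learning with few training copies.**

**Theorem 1.2.** *Let $0<\epsilon\le1/2$ and $K\ge1$. Put $\ell=\log(K/\epsilon)$, and suppose that $\min\{V,C\sqrt{V\ell}\}\le S\le V$.*

*(a) Let $\mathcal X$ be a family, known to the learner, with $\mathcal N(\mathcal X,(\epsilon/8)^2V^{-4})\le K$. There is an inductive learner with gap at most $\epsilon$ for every $P$ supported on $\mathcal X$, using $N\le e^{C\ell V/S}$ examples.*

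*(b) For every $r$ and in every dimension, there is a transductive learner with gap at most $\epsilon$ for every $P$ supported on at most $K$ unknown states of rank at most $r$, using $N\le(rS)^Ce^{C\ell V/S}$ examples.*

Thus it is enough for the training copy complexity to reach the geometric mean of the testing copy complexity $V$ and the complexity $\ell$ of the family. The labels are arbitrary, and the comparison is with all collective measurements on $V$ copies. We make no claim about running time.

**3) Optimality.** The next two theorems apply to all learners, including transductive ones.

**Theorem 1.3.** *Let $D\ge1$ and $V\ge7200D$. There is a family $\mathcal X_D$ of pure states in dimension $2D$ with $\mathcal N(\mathcal X_D,\delta)\le(8/\delta)^D$ for $0<\delta\le1$. There are two distributions, supported on the same set of at most $(V/D)^{D/2}$ members of $\mathcal X_D$, with the following property. A learner with gap below $1/5$ on both needs $S\ge c\sqrt{VD}$. If $S\le cV$, it also needs $\log N\ge cDV/S$.*

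For these instances $\ell=O(D\log V)$ at constant $\epsilon$. So the threshold and the exponent in Theorem 1.2 are optimal up to a factor $\log V$ in $\ell$.

**4) Entropy does not suffice.** One might expect that $\log K$ could be replaced by the entropy of the ensemble. This is false.

**Theorem 1.4.** *For every sufficiently large $V$ there are two distributions on finitely many commuting states, under each of which the random state has Shannon entropy at most $C\log V$, with the following property. If $S\le cV^{2/3}/\log V$, then every learner has gap at least $c$ on one of them, for every $N$.*

In these examples the Holevo information of any number of copies is also at most $C\log V$.

### 1.4 Applications

**Noisy circuits.** Let $\mathcal X$ consist of the states prepared from $|0\cdots0\rangle$ by $N_g$ arbitrary two-qubit channels. The number of qubits is fixed and lies between $\log_2N_g$ and $N_g$. Discretizing each channel gives $\ell=O(N_g\log(N_gV/\epsilon))$.

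Every pure state of $k$ qubits can be prepared with $O(2^k)$ gates [2], so $\mathcal X$ contains $\mathcal X_D$ with $D$ a small constant multiple of $N_g$. For $C\le N_g\le V$, the least $S$ that permits gap $1/10$ therefore lies between
$$c\sqrt{N_gV}\qquad\text{and}\qquad C\sqrt{N_gV\log V}.$$

**Thermal phases of matter.** Let $\rho(x)\propto\exp(-\sum_{j=1}^Dx_jH_j)$, with known $H_j$ satisfying $\|H_j\|_\infty\le1$, and with $|x_j|\le R$ for some $R\ge1$. Duhamel's formula gives $\|\rho(x)-\rho(x')\|_1\le2\|x-x'\|_1$. Hence $O(\sqrt{VD\log(DRV/\epsilon)})$ copies per example suffice for any assignment of labels. Neither locality nor high temperature is needed.

### 1.5 Earlier Work

Learning to discriminate two unknown states was studied in [3, 4]. For a finite set of pure states, Pérez-Guijarro [5] proves learnability when each example has enough copies to identify its state. Yao, Li, Chen and Zhuang [6] show that ensembles of $K$ pure states are determined by moments of order about $K$. In a different sampling model and in fixed dimension, Yao and Zhuang [7] show that distinguishing two pure-state $t$-designs takes $\Omega(t^2)$ samples. Linear simulation of additional copies is known as virtual cloning [8].

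Classically, groups of $2K-1$ samples are necessary and sufficient to identify an arbitrary mixture of $K$ distributions exactly [9, 10]. For mixtures of coins, Vinayak, Kong, Valiant and Kakade [11] obtain resolution of order $\max\{1/S,1/\sqrt{S\log N}\}$. This is the one-parameter prototype of the trade-off in Theorem 1.2. We are not aware of a published bound of this kind for general mixed states that is free of both dimension and rank.

Several of our tools have established origins. Combining analytic continuation with convex duality comes from population recovery [12, 13]. The weighted Schatten quantities are those of the sandwiched Rényi divergences, and we vary their exponent as in Stein interpolation [14, 15]. Inequality (B6) is a Kato-type estimate [16]. The main new ingredient is Lemma 2.1, which permits analytic continuation for non-commuting states up to angles approaching the imaginary axis.

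### 1.6 Organization of the Paper

Section 2 proves Theorem 1.1, Section 3 constructs the learners, and Section 4 proves the lower bounds. Section 5 concludes. Appendix A collects standard tools, and Appendix B proves the two operator estimates used in Section 2.

## 2. Extrapolation of Moments

In this section we prove Theorem 1.1. We replace each copy at random by a reference state, continue the replacement probabilities to complex values, and finally remove the reference state.

### 2.1 Deformed Moments

Write $M_t=M_t(\mu)$ and $\tau=\|M_S\|_1+e^{-S}$. We may assume $\tau<1$. Partition $\mathcal X$ into $K$ cells, each within distance $\delta$ of a centre $\rho_k$.

Fix an invertible state $\sigma$. Put $\Sigma=\sigma^{\otimes V}$ and $\rho[w]=(1-w)\sigma+w\rho$. Let $a_1,\dots,a_V$ be independent and uniform on $[0,1]$. For $\operatorname{Re}z>0$ and $n\ge1$, define
$$M(z)=\int\bigotimes_{i=1}^V\rho[w_i]\,d\mu(\rho),\qquad w_i=\frac{z^2}{z^2+a_i^2},$$
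$$U(z,n)=n\log\mathbb E_a\operatorname{Tr}\Big|\Sigma^{\frac{n-1}2}M(z)\Sigma^{\frac{n-1}2}\Big|^{1/n}.$$

The function $U$ has three properties.

**(i)** It is nonincreasing in $n$, by the Hölder and Jensen inequalities.

**(ii)** If $z(\chi)$ and $\zeta(\chi)$ are holomorphic, then $U(z(\chi),\operatorname{Re}\zeta(\chi))$ is subharmonic. This follows from Lemma A.1, because imaginary powers of $\Sigma$ are unitary. In particular, $U$ is convex in $n$.

**(iii)** For real $z>0$ we have $U(z,n)\le0$. If also $z\le S/(12V)$, then $U(z,n)\le\log\tau$.

To prove (iii), it suffices to take $n=1$. For real $z$, the operator $M(z)$ is an average, over a random subset $I$ of positions, of $M_{|I|}$ tensored with copies of $\sigma$. All moments have trace norm at most $1$, and $\|M_t\|_1\le\|M_S\|_1$ for $t\le S$. After averaging over $a$, the size $|I|$ is binomial with parameters $V$ and $\mathbb Ew_i\le\pi z/2$. For $z\le S/(12V)$ this gives $\Pr(|I|>S)\le(e\pi/24)^S\le e^{-S}$.

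We also record a bound for matrices $\Phi,\Psi$ of Hilbert–Schmidt norm $1$ and arbitrary complex $w_i$:
$$\operatorname{Tr}\Big|(\Phi^\dagger)^{\otimes V}\!\int\bigotimes_i\rho[w_i]\,d\mu\;\Psi^{\otimes V}\Big|^{1/2}\le\sum_{k=1}^K\prod_{i=1}^V\Big(\operatorname{Tr}\big|\Phi^\dagger\rho_k[w_i]\Psi\big|^{1/2}+\sqrt{|w_i|\delta}\Big).\tag{1}$$
To see this, write $\rho[w_i]=\rho_k[w_i]+w_i(\rho-\rho_k)$ on cell $k$ and expand the product. The integral of $(\rho-\rho_k)^{\otimes j}$ over the cell has trace norm at most $\delta^j$. Subadditivity (A2) and Hölder's inequality (A1) then give (1).

### 2.2 Bounds at Complex Parameters

For complex $z$, the trace norm of $M(z)$ can be exponentially large in $V$. The weighted quantity $U$ remains bounded. The following lemmas hold with absolute constants $c_0>0$ and $C_0\ge1$, and are proved in Appendix B.

**Lemma 2.1.** *Let $\kappa=\operatorname{Re}z/|z|>0$. If $|z|\le c_0\kappa^4$ and $n\ge601\kappa^{-5}$, then $U(z,n)\le n\log(C_0K)$.*

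**Lemma 2.2.** *There is an open set $\mathcal O\subset\{|w|<2\}$, containing $(0,1]$, such that*
$$\operatorname{Tr}\big|\sigma^{1/2}\rho[w]\sigma^{1/2}\big|^{1/2}\le1$$
*for all $w\in\mathcal O$, all states $\rho$ and all invertible states $\sigma$.*

### 2.3 From $S$ Copies to $V$ Copies

**Lemma 2.3.** *For every state $\sigma$,*
$$\operatorname{Tr}\big|\Sigma^{1/2}M_V\Sigma^{1/2}\big|^{1/2}\le CK\tau^{cS/V}.$$

*Proof.* By continuity, assume that $\sigma$ is invertible. For $\operatorname{Re}\chi>0$, put
$$\frac1{z(\chi)}=b\big[\chi+(1+\chi)^{9/10}\big],\qquad n(\chi)=b\operatorname{Re}\sqrt{1+\chi},$$
where $b$ is a large absolute constant. Then
$$\operatorname{Re}(1/z)\ge\tfrac b7|1+\chi|^{9/10},\qquad|1/z|\le2b|1+\chi|.$$
It follows that
$$\kappa\ge\tfrac1{14}|1+\chi|^{-1/10},\qquad|z|\le\tfrac7b(14\kappa)^4,\qquad n\ge\tfrac b{\sqrt2}(14\kappa)^{-5}.$$
For large $b$, Lemma 2.1 therefore applies throughout the half-plane.

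Consequently, the subharmonic function
$$U(z(\chi),n(\chi))-n(\chi)\log(C_0K)$$
is nonpositive. By (iii), it is at most $\log\tau$ on the ray $[\chi_0,\infty)$, where $\chi_0=12V/S$. In the half-plane slit along this ray, the harmonic measure of the ray at a real point $\chi<\chi_0$ is $\frac2\pi\arcsin(\chi/\chi_0)$. For $\chi\in[1,2]$, the two-constants theorem gives
$$U(z(\chi),n(\chi))\le n(\chi)\log(C_0K)+\frac S{20V}\log\tau.$$
On this interval $2\le n(\chi)\le2b$. Convexity in $n$, together with $U(z,1)\le0$, yields
$$U(z(\chi),2)\le2\log(C_0K)+\frac{cS}V\log\tau.\tag{2}$$

Now change variable to $\xi=z^{-2}$, so that $w_i=(1+a_i^2\xi)^{-1}$. Inequality (2) holds on a fixed interval $[\xi_0,\xi_1]\subset(0,\infty)$. By compactness, there is a fixed open rectangle around $[0,\xi_1]$ on which $w_i\in\mathcal O$ for every $a_i\in[0,1]$.

On this rectangle $U(\cdot,2)$ is defined and subharmonic. By (1) and Lemma 2.2, it is at most $2\log(CK)$ there. The harmonic measure of $[\xi_0,\xi_1]$ at $0$ is a positive absolute constant. At $\xi=0$ every $w_i$ equals $1$, so the deformed moment is $M_V$. A second application of the two-constants theorem proves the lemma. $\square$

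### 2.4 Removing the Reference State

Let $q\le1$ be the supremum over $\sigma$ of the left side of Lemma 2.3. Define
$$\beta(\Phi,\Psi)=\operatorname{Tr}\big|(\Phi^\dagger)^{\otimes V}M_V\Psi^{\otimes V}\big|^{1/2}.$$
Hölder's inequality and the polar decomposition give
$$\beta(\Phi,\Psi)\le(\|\Phi\|_2\|\Psi\|_2)^{V/2},\qquad\beta(\Phi,\Phi)\le\|\Phi\|_2^V\,q.\tag{3}$$

**Lemma 2.4.** *For all states $\rho,\rho'$, we have $\beta(\sqrt\rho,\sqrt{\rho'})\le eKq^{1/15}$.*

*Proof.* Let $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1=1-h$. We prove one bound that is useful for nearby states and another for distant states.

Take $\Phi_0=\sqrt\rho$ and $\Phi_1=\sqrt{\rho'}\,W$, where the unitary $W$ is chosen so that $\operatorname{Tr}\Phi_0^\dagger\Phi_1=1-h$. Put
$$\Phi(t)=\tfrac12(\Phi_1+\Phi_0)+\tfrac{it}2(\Phi_1-\Phi_0),\qquad\text{so that}\qquad\|\Phi(t)\|_2^2=1+\tfrac h2(|t|^2-1).$$
The function $\log\beta(\Phi(\bar t),\Phi(t))$ is subharmonic. By (3), it is at most $Vh$ for $|t|\le2$, and at most $Vh+\log q$ on the real diameter of this disc. In the lower half-disc, the diameter has harmonic measure greater than $1/3$ at $t=-i$. Since $\Phi(i)=\Phi_0$ and $\Phi(-i)=\Phi_1$,
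$$\beta(\sqrt\rho,\sqrt{\rho'})\le e^{Vh}q^{1/3}.\tag{4}$$

Next, Hölder's inequality and the triangle inequality for the Bures angle $\arccos F$ give
$$\operatorname{Tr}\big|\sqrt\rho\,\rho_k\sqrt{\rho'}\big|^{1/2}\le\sqrt{F(\rho,\rho_k)F(\rho_k,\rho')}\le\sqrt{1-h/2}\le1-h/4.$$
Using (1) with all $w_i=1$, we obtain
$$\beta(\sqrt\rho,\sqrt{\rho'})\le eKe^{-Vh/4}.\tag{5}$$
The geometric mean of (4) and (5), with weights $1/5$ and $4/5$, eliminates $h$. $\square$

*Proof of Theorem 1.1.* Let $\mu_k$ be the signed mass of cell $k$, and set
$$M'=\sum_k\mu_k\rho_k^{\otimes V},\qquad R=\sum_k|\mu_k|\rho_k^{\otimes V}.$$
Then $\|M_V-M'\|_1\le V\delta$, $\operatorname{Tr}R\le1$ and $-R\le M'\le R$.

Write $M'=R^{1/2}TR^{1/2}$, where $T$ is a Hermitian contraction. The matrices $(M')^2$ and $T\,R^{1/2}M'R^{1/2}$ have the same eigenvalues. Weyl's inequality (A3), followed by (A2) and (A1), gives
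$$\|M'\|_1\le\operatorname{Tr}|R^{1/2}M'R^{1/2}|^{1/2}\le\operatorname{Tr}|R^{1/2}M_VR^{1/2}|^{1/2}+\sqrt{V\delta}.$$

We have $R=LL^\dagger$, where $L$ is the block row with entries $\sqrt{|\mu_k|}\,(\sqrt{\rho_k})^{\otimes V}$. The nonzero singular values of $R^{1/2}M_VR^{1/2}$ are those of $L^\dagger M_VL$. Applying (A2) and Lemma 2.4 to the $K^2$ blocks of this matrix, we get
$$\|M_V\|_1-2\sqrt{V\delta}\le eK^3q^{1/15}\le CK^4\tau^{cS/V}.$$
The left side is at most $1$, so we may raise the right side to any power in $(0,1]$. A sufficiently small absolute power reduces the prefactor to at most $2K$. $\square$

## 3. Learning with Few Training Copies

In this section we prove Theorem 1.2. Put
$$\delta=(\epsilon/8)^2V^{-4},\qquad\lambda=e^{-C_1\ell V/S},$$
with $C_1$ a large constant. Let $\mu$ have total variation at most $1$ and be supported on at most $2K$ balls of radius $\delta$. Then
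$$\|M_S(\mu)\|_1\le\lambda\quad\Longrightarrow\quad\|M_V(\mu)\|_1\le\epsilon/2.\tag{6}$$
This is immediate for $S=V$. Otherwise $S^2\ge C_1\ell V$, so $e^{-S}\le\lambda$, and (6) follows from Theorem 1.1.

The training set consists of $N$ copies of the state $\omega_P=\mathbb E[\,|y\rangle\langle y|\otimes\rho^{\otimes S}]$.

### 3.1 Known Family of States

By (6), every $\mu$ on $\mathcal X$ of total variation at most $1$ satisfies
$$\|M_V(\mu)\|_1\le\epsilon/2+\lambda^{-1}\|M_S(\mu)\|_1.$$
Fix a $V$-copy observable $O$ with $\|O\|_\infty\le1$. The finite-dimensional minimax theorem, with $W$ Hermitian, gives
$$\min_{\|W\|_\infty\le1/\lambda}\ \sup_\mu\ \big(\operatorname{Tr}[OM_V(\mu)]-\operatorname{Tr}[WM_S(\mu)]\big)\le\epsilon/2.$$
Taking $\mu$ to be a signed point mass, we obtain an $S$-copy observable $W_O$ with
$$\|W_O\|_\infty\le1/\lambda,\qquad\big|\operatorname{Tr}[O\rho^{\otimes V}]-\operatorname{Tr}[W_O\rho^{\otimes S}]\big|\le\epsilon/2\quad\text{for all }\rho\in\mathcal X.\tag{7}$$

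Associate with $O$ the vector $(\operatorname{Tr}[O\rho_k^{\otimes V}])_k\in[-1,1]^K$. Divide this cube into cells of side at most $\epsilon/8$, and keep one observable for each occupied cell. The resulting set $\mathcal A$ has $\log|\mathcal A|\le K\log(17/\epsilon)$. Since $2V\delta\le\epsilon/8$, it approximates every $O$ to within $\epsilon/4$ uniformly on $\mathcal X$.

Let $\hat y$ be the label observable. Apply Theorem A.2(a) to $\omega_P$ and the effects $(1+\lambda\hat y\otimes W_O)/2$, for $O\in\mathcal A$. With probability at least $1-\epsilon/4$, this selects an $O$ that maximizes $\operatorname{Tr}[W_OM_S(P)]$ to within $\epsilon/4$. It uses $\operatorname{poly}(K,1/\epsilon,1/\lambda)\le e^{C\ell V/S}$ examples.

By (7), a successful selection satisfies $\operatorname{Tr}[OM_V(P)]\ge\|M_V(P)\|_1-3\epsilon/2$. Including the failure probability, the gap is at most $3\epsilon/4+\epsilon/4$. This proves part (a). $\square$

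### 3.2 Unknown States

First suppose that the dimension is $d\le Kr$. Discretize the $K$ states and the $2K$ probabilities. This gives a set $\mathcal H$ of distributions, each on at most $K$ states, with
$$\log|\mathcal H|=O(Kd^2\log(KS/\lambda)),$$
such that every admissible $\omega_P$ is within $\lambda/4$ in trace norm of $\omega_{P'}$ for some $P'\in\mathcal H$.

Theorem A.2(b) finds $P'\in\mathcal H$ with $\|\omega_P-\omega_{P'}\|_1\le\lambda$, except with probability $\epsilon$. It uses at most $(rS)^Ce^{C\ell V/S}$ examples. Apply (6) to half the difference of the signed measures of $P$ and $P'$. This gives $\|M_V(P)-M_V(P')\|_1\le\epsilon$. The Helstrom measurement for $P'$ then has gap at most $\epsilon$ on $P$. Running the construction with $\epsilon/2$ accounts for the failure probability.

For $d>Kr$ we use Schur–Weyl duality, in the manner of the dimension reduction of Lowe and Tan [17]. For each label string, the learner in dimension $Kr$ is an observable on $NS+V$ systems. Averaging it over simultaneous unitary conjugations preserves its guarantee.

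The averaged observable is the image of a self-adjoint element of the group algebra of the symmetric group. Choose this element to vanish on all irreducible representations with more than $Kr$ rows. It then has norm at most $1$, so it defines a valid observable in every dimension. On the tensor power of any $Kr$-dimensional subspace, it restricts to the averaged observable. Such a subspace contains the supports of all $K$ states. This proves part (b). $\square$

## 4. Lower Bounds

In this section we prove Theorems 1.3 and 1.4. Both compare a distribution $P$ with the distribution $P^-$ obtained by reversing its labels.

We have $\|\omega_P-\omega_{P^-}\|_1=2\|M_S(P)\|_1$. Hence the observables that a learner enacts under the two distributions differ by at most $2N\|M_S(P)\|_1$ in operator norm. Adding the two gaps gives
$$\mathcal E_P+\mathcal E_{P^-}\ge\|M_V(P)\|_1\big(1-N\|M_S(P)\|_1\big).\tag{8}$$

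### 4.1 Families with $D$ Parameters

Let $\mathcal X_D$ consist of the states
$$|\psi_\theta\rangle=\frac1{\sqrt{2D}}\sum_{j=1}^D|j\rangle\big(|0\rangle+e^{i\theta_j}|1\rangle\big).$$
A grid of spacing $\delta$ in each phase gives the stated covering number. The construction below combines a code with one-parameter moment matching, following the dual block composition method [18].

**One phase.** Put $p=\lfloor\sqrt{V/(7200D)}\rfloor\ge1$. Give the phase $\theta=\pi s/(3p)$, for $s\in\mathbb Z_{6p}$, a probability $\omega(s)$ proportional to
$$\Big|\sum_{j=0}^{p-1}e^{ij\theta}\Big|^4.$$
This is a trigonometric polynomial of degree $2p-2$, and $(-1)^s=e^{3ip\theta}$. Therefore $\sum_s(-1)^s\omega(s)e^{ik\theta}=0$ for $|k|\le p$. The conditional distributions $\nu_0$ and $\nu_1$ on even and odd $s$ thus have equal Fourier coefficients for $|k|\le p$.

**The label.** A Hamming ball of radius $D/10$ contains at most $2^{0.47D}$ points. Greedy selection gives a code of minimum distance greater than $D/10$ and size at least $2^{0.53D}$. By counting dimensions, there is a real function $g$ on the code, with $\sum_b|g(b)|=1$, that is orthogonal to all Boolean characters of degree at most $D/10$.

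Define $P$ by drawing $b$ with probability $|g(b)|$, setting $y=\operatorname{sign}g(b)$, and drawing each $\theta_j$ independently from $\nu_{b_j}$. The support has at most $(6p)^D\le(V/D)^{D/2}$ states.

**Testing.** On each copy, measure $j$ and then a randomly chosen Pauli $X$ or $Y$. This gives an unbiased estimate of each $e^{i\theta_j}$ with mean square error at most $4D/V$. Rounding to the nearest allowed phase recovers $b_j$ except with probability $36Dp^2/V\le1/200$.

By Markov's inequality, at most $D/20$ bits are wrong with probability at least $9/10$. In that case the code determines $y$. Hence $\|M_V(P)\|_1\ge4/5$.

**Training.** For $k\in\mathbb Z^D$, the conditional expectation of $e^{ik\cdot\theta}$ depends on $b_j$ only when $|k_j|>p$. Thus
$$\mathbb E[ye^{ik\cdot\theta}]=0\qquad\text{whenever }\|k\|_1\le Dp/10.\tag{9}$$
Write $|\psi_\theta\rangle^{\otimes S}=\sum_me^{im\cdot\theta}|v_m\rangle$, where $m_j$ counts the occurrences of $|j\rangle|1\rangle$. The vectors $v_m$ are orthogonal, and their squared norms are multinomial probabilities. By (9), $M_S(P)=0$ if $S\le Dp/20$.

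For general $S$, let $\Pi$ project onto the vectors $v_m$ with $\|m-\mathbb Em\|_1\le Dp/20$. Equation (9) gives $\Pi M_S(P)\Pi=0$. Hoeffding's inequality and a union bound over sign vectors give
$$\Pr(\|m-\mathbb Em\|_1>t)\le2^De^{-t^2/(2S)}.$$
Projecting a unit vector $\psi$ changes its density matrix by at most $2\|(1-\Pi)\psi\|$ in trace norm. Therefore
$$\|M_S(P)\|_1\le2^{1+D/2}\exp\Big(-\frac{D^2p^2}{1600S}\Big).$$
Since $Dp\ge c\sqrt{DV}$, inequality (8) proves Theorem 1.3. $\square$

### 4.2 Ensembles of Small Entropy

We use Zhandry's small-range distributions [19], with interpolation nodes similar to those in Špalek's dual polynomial for OR [20]. Probability distributions are identified with diagonal states.

Let $m=\lfloor V/(2\log V)\rfloor$. Throw $m$ balls uniformly into $r$ bins. Assign the nonzero occupation numbers, divided by $m$, to distinct random letters of $\{1,\dots,m\}$. Let $Q_{1/r}$ be the law of the resulting state, and let $Q_0$ be concentrated on the uniform state.

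The moment $\mathbb E_{Q_x}\rho^{\otimes S}$ is a polynomial in $x$ of degree less than $S$. Indeed, $S$ samples involve $s\le S$ distinct balls, and only the equality pattern of their bins matters. A pattern with $b$ blocks has probability $x^{s-b}\prod_{i=1}^{b-1}(1-ix)$.

**Matching the moments.** Put $R=c_1m^2$, with $c_1$ small, and let
$$\mathcal T=\{\tfrac13,\tfrac12,1,4,\dots,S^2\},\qquad r_t=\lceil R/t\rceil\quad(t\in\mathcal T).$$
Lagrange interpolation at $x=0$ gives
$$\mathbb E_{Q_0}\rho^{\otimes S}=\sum_{t\in\mathcal T}\gamma_t\,\mathbb E_{Q_{1/r_t}}\rho^{\otimes S},\qquad\gamma_t=\prod_{t'\ne t}\frac{r_t}{r_t-r_{t'}}.\tag{10}$$

Without rounding, $\gamma_t$ would equal $\prod_{t'\ne t}t'/(t'-t)$. For $t=k^2$, the square nodes contribute a factor of modulus
$$\frac{2(S!)^2}{(S-k)!\,(S+k)!}\le2,$$
and the two remaining nodes contribute $1/[(2k^2-1)(3k^2-1)]$. For $t=1/3$ and $t=1/2$ the product is bounded by an absolute constant.

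Rounding changes a numerator by a relative amount at most $t/R$, and a denominator by a relative amount at most $tt'/(R|t-t'|)$. These errors sum to $O(S^3\log(2S)/R)$, which is less than $1/2$ when $S\le cV^{2/3}/\log V$. Hence $|\gamma_t|\le Ct^{-2}$, with $C$ independent of $c_1$.

Let $Z=1+\sum_t|\gamma_t|\le C$. Define $P$ as follows. With probability $1/Z$, draw from $Q_0$ and give the label $+1$. With probability $|\gamma_t|/Z$, draw from $Q_{1/r_t}$ and give the label $-\operatorname{sign}\gamma_t$. By (10), $M_S(P)=0$.

**Testing.** Consider the event that all $m$ letters appear among $V$ samples. It has probability at least $1/2$ for the uniform state, and is impossible if two balls collided. Under each $Q_{1/r_t}$, the probability of no collision is at most $\exp(-\binom m2/(3R+1))$. This is at most $1/(4Z)$ for small $c_1$ and large $V$. Thus $\|M_V(P)\|_1\ge1/(4Z)$.

**Entropy.** Let $J$ be the number of letters of probability zero. It is at most the number of colliding pairs, so
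$$\mathbb EJ\le\sum_t|\gamma_t|\,t/c_1=O(1).$$
Given $J$, there are at most $m^{2J}$ possible states. The entropy of the random state is therefore at most $(1+2\mathbb EJ)\log m\le C\log V$. Inequality (8) proves Theorem 1.4. $\square$

## 5. Conclusions and Outlook

For a known family of states with covering number $K$ at the scale of Theorem 1.2, a learner can approach the optimal $V$-copy classifier from $O(\sqrt{V\log(K/\epsilon)})$ copies per example. Above this threshold, $\log N=O((V/S)\log(K/\epsilon))$ suffices. Neither bound depends on the dimension or the rank.

Three questions remain. The upper and lower bounds differ by a factor $\log V$ in the complexity of the family. We do not know whether the learners can be made computationally efficient. Finally, Theorem 1.4 rules out the Holevo information as a substitute for $\log K$, but it does not decide whether the Rényi mutual information of [1], evaluated on $V$ copies, can serve as one.

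## Appendix A: Useful Mathematical Results

We write $\|X\|_p=(\operatorname{Tr}|X|^p)^{1/p}$ for all $p>0$. The following matrix inequalities are standard; see [21].

- **(A1) Hölder.** $\|XY\|_r\le\|X\|_p\|Y\|_q$ for $p,q,r\in(0,\infty]$ with $1/r=1/p+1/q$.
- **(A2) Subadditivity.** $\operatorname{Tr}|X+Y|^p\le\operatorname{Tr}|X|^p+\operatorname{Tr}|Y|^p$ for $0<p\le1$.
- **(A3) Weyl.** The eigenvalues of $X$ satisfy $\sum_j|\lambda_j(X)|^p\le\operatorname{Tr}|X|^p$ for $p>0$.
- **(A4) Cauchy–Schwarz.** For $T>0$ and a possibly rectangular $Y$, we have $\|Y\|_1\le\frac12\operatorname{Tr}T+\frac12\operatorname{Tr}[T^{-1}Y^\dagger Y]$.

We use the two-constants theorem in the following form [22]. Suppose that a subharmonic function is at most $m$ in a domain, and has boundary values at most $m-L$ on a boundary set $E$, where $L\ge0$. Then at each interior point it is at most $m-L\omega$, where $\omega$ is the harmonic measure of $E$ at that point.

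**Lemma A.1.** *Let $F(z,a)$ be a matrix function that is jointly continuous and is holomorphic in $z$, with $a$ uniform on a cube. Let $n(z)>0$ be harmonic. Then $n(z)\log\mathbb E_a\operatorname{Tr}|F(z,a)|^{1/n(z)}$ is subharmonic, or identically $-\infty$.*

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $F$. Each sum $\sum_{j\le k}\log s_j=\log\|\wedge^kF\|_\infty$ is subharmonic. The Gibbs variational formula gives
$$g(z,a):=\log\|F\|_{1/n}=\max_p\Big[\sum_jp_j\log s_j+nH(p)\Big],$$
where $p$ ranges over decreasing probability vectors and $H$ is the Shannon entropy. By summation by parts, each bracket is subharmonic. Hence so is $g$.

Similarly, $n\log\mathbb E_ae^{g/n}$ is the supremum, over bounded probability densities $\pi$, of $\mathbb E_a[\pi g]-n\,\mathbb E_a[\pi\log\pi]$. Both suprema are continuous with values in $[-\infty,\infty)$, which supplies the required upper semicontinuity. $\square$

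The next statement follows from the threshold search and hypothesis selection theorems of Bădescu and O'Donnell [23]. For part (a), run threshold search on a grid of thresholds.

**Theorem A.2.** *Given $\operatorname{poly}(\log m,1/\eta,\log(1/\beta))$ copies of an unknown state $\omega$, in any dimension, each of the following can be done with probability at least $1-\beta$.*

*(a) Given effects $E_1,\dots,E_m$, find $j$ with $\operatorname{Tr}[E_j\omega]\ge\max_i\operatorname{Tr}[E_i\omega]-\eta$.*

*(b) Given states $\omega_1,\dots,\omega_m$, find $j$ with $\|\omega-\omega_j\|_1\le3.01\min_i\|\omega-\omega_i\|_1+\eta$.*

## Appendix B: Derivation of the Bounds at Complex Parameters

### B.1 Proof of Lemma 2.1

By monotonicity in $n$, it suffices to treat the integer $n=\lceil600\kappa^{-5}\rceil$. Put
$$\alpha=1/n,\qquad\gamma=(1-\alpha)/2,\qquad c_\alpha=\sin(\pi\alpha)/\pi\le\alpha.$$
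Fix a centre $\rho$ and define
$$A=\sigma^n,\qquad B=A^\gamma\rho A^\gamma,\qquad H=B-A.$$
Note that $A^\gamma=\sigma^{(n-1)/2}$. For $a>0$, put
$$w=\frac{z^2}{z^2+a^2},\qquad u=\frac{|z|^2}{|z|^2+a^2},\qquad X=A+wH=A^\gamma\rho[w]A^\gamma,\qquad\phi=\operatorname{Tr}|X|^\alpha.$$
The first three steps prove that $\int_0^1\phi\,da\le1$. The fourth passes from a centre to its cell.

**Step 1: A scalar representation.** Let $f(w)=\operatorname{Tr}(A+wH)^\alpha$, using the principal power. For $w\notin(-\infty,0]\cup[1,\infty)$, the numerical range of $(1-w)(A+s)+w(B+s)$ excludes zero for every $s\ge0$. So $f$ is holomorphic on this domain.

Use the identity $x^\alpha=\alpha c_\alpha\int_0^\infty\log(1+x/s)s^{\alpha-1}ds$. For $0<w<1$ it gives
$$f(w)-1=\alpha c_\alpha\int_0^\infty\log\det\big[1+w(A+s)^{-1/2}H(A+s)^{-1/2}\big]s^{\alpha-1}ds.$$
Write the eigenvalues of $(A+s)^{-1/2}H(A+s)^{-1/2}$ as $t-1$. We obtain
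$$f(w)=1+\int\log(1+w(t-1))\,d\nu(t),\tag{B1}$$
where $\nu$ is a positive measure on a bounded subset of $[0,\infty)$ with $\int|t-1|\,d\nu<\infty$. Analytic continuation extends (B1) to the whole domain. Moreover,
$$\int(t-1)\,d\nu=f'(0)=\alpha\operatorname{Tr}[A^{\alpha-1}H]=\alpha(\operatorname{Tr}\rho-1)=0.\tag{B2}$$

**Step 2: From eigenvalues to singular values.** We claim that
$$\phi\le\operatorname{Re}f(w)+72\alpha\kappa^{-2}|w-u|^2|f''(u)|.\tag{B3}$$
The factor $\alpha$ in the error term is what allows $\kappa$ to be small.

Put $v=w-u$, $G=A+uH>0$, $G_s=G+s$ and $L_s=G_s^{-1/2}HG_s^{-1/2}$. Each eigenvalue of the normal matrix $1+vL_s$ has the form
$$\frac{(1-w)x+wy}{(1-u)x+uy}=\frac{a^2+|z|^2}{a^2+z^2}\cdot\frac{a^2x+z^2y}{a^2x+|z|^2y},\qquad x>0,\ y\ge0.$$
The first factor has modulus at least $1$, and the second has modulus at least $\kappa$. Therefore
$$(X+s)^{-1}=G_s^{-1/2}J_sG_s^{-1/2},\qquad J_s=(1+vL_s)^{-1},\qquad\|J_s\|_\infty\le1/\kappa.\tag{B4}$$
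The resolvent formula for fractional powers gives
$$\Xi:=X^\alpha-G^\alpha=c_\alpha v\int_0^\infty s^\alpha G_s^{-1/2}J_sL_sG_s^{-1/2}\,ds.\tag{B5}$$

Since $X=(X^\alpha)^n$, Hölder's inequality gives $\phi\le\|X^\alpha\|_1$. Apply (A4) with $T=G^\alpha$. In an eigenbasis $Ge_j=g_je_j$, the result is
$$\phi\le\operatorname{Re}f(w)+\frac12\sum_{i,j}|\Xi_{ij}|^2g_j^{-\alpha}.$$
Let $P_j$ project onto the eigenvectors with $g_i\ge g_j$. Separating the terms with $g_i\ge g_j$ from the others gives
$$\sum_{i,j}|\Xi_{ij}|^2g_j^{-\alpha}\le\sum_jg_j^{-\alpha}\big(\|P_j\Xi e_j\|^2+\|P_j\Xi^\dagger e_j\|^2\big).$$

Set $h_j(s)=\|G_s^{-1/2}He_j\|$, which is nonincreasing in $s$. We have $\|P_jG_s^{-1/2}\|_\infty\le(s+g_j)^{-1/2}$. By (B4) and (B5), each of $\|P_j\Xi e_j\|$ and $\|P_j\Xi^\dagger e_j\|$ is therefore at most
$$\frac{c_\alpha|v|}\kappa\int_0^\infty\frac{s^\alpha h_j(s)}{(s+g_j)^{3/2}}\,ds.$$

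For any nonincreasing $h\ge0$ and $\alpha\le1/4$,
$$\Big(\int_0^\infty\frac{s^\alpha h(s)}{(s+g)^{3/2}}\,ds\Big)^2\le144\,g^\alpha\int_0^\infty\frac{s^\alpha h(s)^2}{(s+g)^2}\,ds.$$
To check this, rescale to $g=1$ and put $I=\int_0^1s^\alpha h\,ds\ge\frac45h(1)$. The left integral is at most $I+4h(1)\le6I$. By Cauchy–Schwarz, $I^2$ is at most four times the right integral.

Finally, the second-order term of (B5) in $v$ shows that
$$|f''(u)|=2c_\alpha\sum_j\int_0^\infty\frac{s^\alpha h_j(s)^2}{(s+g_j)^2}\,ds.$$
Combining these estimates proves (B3).

**Step 3: Averaging over $a$.** Let $\mathcal D=\int(\sqrt t-1)^2d\nu$. For $\operatorname{Re}z>0$ we have the elementary integrals
$$\int_0^\infty\log\Big|\frac{a^2+tz^2}{a^2+z^2}\Big|\,da=\pi(\sqrt t-1)\operatorname{Re}z,\qquad\int_0^\infty w\,da=\frac{\pi z}2.$$
They give
$$\int_0^\infty\operatorname{Re}\big[\log(1+w(t-1))-w(t-1)\big]\,da=-\frac\pi2\kappa|z|(\sqrt t-1)^2.$$

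We next bound the part of this integral over $a\ge1$. It is the remainder after the linear Taylor approximation, at $t=1$, of $t\mapsto\Theta(tz^2)$, where
$$\Theta(\xi)=\int_1^\infty\log|1+\xi/a^2|\,da.$$
The function $\Theta$ is harmonic for $|\xi|<1$. It satisfies $|\Theta(\xi)|\le C|\xi|$ everywhere. This follows from the power series for $|\xi|\le1/2$, and otherwise from the substitution $a\mapsto a\sqrt{|\xi|}$. For $|z|\le1/2$, the remainder is thus $O(|z|^4(t-1)^2)$ when $t\le2$, and $O(|z|^2t)$ when $t\ge2$. In both cases it is $O(|z|^2(\sqrt t-1)^2)$. By (B1) and (B2),
$$\int_0^1\operatorname{Re}f(w)\,da\le1-\frac\pi2|z|\big(\kappa-C|z|\big)\mathcal D.$$

For the error term in (B3), note that $|w-u|\le2u(1-u)/\kappa$. Cauchy–Schwarz gives $u(1-u)(1+\sqrt t)^2\le1-u+ut$. Hence
$$|w-u|^2|f''(u)|\le\frac4{\kappa^2}\int\frac{u^2(1-u)^2(t-1)^2}{(1-u+ut)^2}\,d\nu\le\frac{4u}{\kappa^2}\,\mathcal D.$$
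Since $\int_0^1u\,da\le\pi|z|/2$, we conclude that
$$\int_0^1\phi\,da\le1-\frac\pi2|z|\big(\kappa-C|z|-288\alpha\kappa^{-4}\big)\mathcal D\le1,$$
provided that $c_0$ is small enough.

**Step 4: From centres to cells.** We have $(X+s)^\dagger(X+s)\le2(X^\dagger X+s^2)$. With (B4), this gives
$$(X^\dagger X+s^2)^{-1}\le2\kappa^{-2}s^{-1}G_s^{-1}.$$
Integrate against $\frac2\pi\sin(\pi\gamma)\,s^{1-2\gamma}ds$ and use $G\ge(1-u)A$. The result is
$$|X|^{-2\gamma}\le\frac4{\kappa^2\sin(\pi\alpha)}\,G^{-2\gamma}\le\Gamma A^{-2\gamma},\qquad\Gamma=\frac{2n}{\kappa^2(1-u)}.\tag{B6}$$
The same bound holds for $X^\dagger$.

For any $\rho'$ in the cell of $\rho$, we can therefore write
$$A^\gamma\rho'[w]A^\gamma=|X^\dagger|^\gamma\,Z(\rho')\,|X|^\gamma,\qquad\|Z(\rho')\|_1\le\phi+b,$$
where
$$b=|w|\Gamma\delta\le2n\kappa^{-3}|z|^2\delta/a^2\le C\delta/a^2.$$
Here we used $|w|\le u/\kappa$ and $|z|\le c_0\kappa^4$.

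The outer factors do not depend on $\rho'$. Take the tensor product over the $V$ positions and integrate the middle factor over the cell. By Hölder's inequality, $\operatorname{Tr}|\cdot|^\alpha$ of the resulting operator is at most
$$\prod_{i=1}^V\phi_i^{1-\alpha}(\phi_i+b_i)^\alpha\le\prod_{i=1}^V\big(\phi_i+\phi_i^{3/4}b_i^{1/4}\big).$$
We have $\phi_i\le\|\rho[w_i]\|_1^\alpha\le\kappa^{-\alpha}\le2$, and $\mathbb Eb_i^{1/4}\le C\delta^{1/4}\le C/V$. By independence and Step 3, the product has expectation at most $(1+C/V)^V\le C_0$. Summing over the $K$ cells with (A2) proves the lemma. $\square$

### B.2 Proof of Lemma 2.2

Write $x=\operatorname{Re}w$ and define
$$\mathcal O=\big\{w:\ 0<x<2,\quad|w|^2+|w||1-w|<x+x^2/4\big\}.$$
This set is open, contains $(0,1]$, and lies in $\{|w|<2\}$.

Put $\Delta=(\sigma^{1/2}\rho\sigma^{1/2})^{1/2}-\sigma$. Direct expansion gives
$$h:=\operatorname{Tr}[\sigma^{-1}\Delta^2]=-2\operatorname{Tr}\Delta\ge0,$$
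$$\sigma^{1/2}\rho[w]\sigma^{1/2}=(\sigma+w\Delta)^2+w(1-w)\Delta^2.$$
The last operator is the product of a block row and a block column, each with entries $\sigma+w\Delta$ and $\sqrt{w(1-w)}\,\Delta$. By Hölder's inequality, it suffices to show that both have trace norm at most $1$.

Apply (A4) to the column and to the adjoint of the row, with $u=x/2$ and $T=\sigma+u\Delta\ge(1-u)\sigma$. Writing $\sigma+w\Delta=T+(w-u)\Delta$, we find that each trace norm is at most
$$1+x\operatorname{Tr}\Delta+\tfrac12\big(|w-u|^2+|w||1-w|\big)\operatorname{Tr}[T^{-1}\Delta^2]\le1-\frac h2\Big(x-\frac{|w-u|^2+|w||1-w|}{1-u}\Big).$$
The last bracket is positive by the definition of $\mathcal O$. $\square$
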